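# On the sharp range of the regularization exponent in the two-metric adaptive projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-metric adaptive projection method of Wu and Xie minimizes $f(x)+\gamma\|x\|_1$ by Newton steps regularized with the $\delta$th power of a residual. For $0<\delta<1$, they prove finite manifold identification and convergence of order $1+\delta$. They assume a convex $C^2$ function $f$, exact Hessians, and a limit point with strict complementarity, an error bound and a Lipschitz Hessian on the active manifold. We determine how far this theorem extends. Under the same assumptions, finite identification is guaranteed if and only if $\delta\le2$. If Lipschitz continuity is weakened to $\theta$-Hölder continuity, the distance to the solution set is guaranteed to converge with order greater than one if and only if $\delta<4\theta/(1+\theta)$. The exact worst-case order is then
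$$1+\min\Big\{\delta,\ \theta,\ \frac{4\theta}{1+\theta}-\delta\Big\}.$$
Above this threshold there are two-variable problems on which every unit step is accepted, yet convergence is sublinear ($\theta<1$) or the iterates do not converge ($\theta=1$).

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ \psi(x)\triangleq f(x)+h(x),\qquad h(x)=\gamma\|x\|_1, \tag{1}$$
where $\gamma>0$ and $f$ is convex and twice continuously differentiable.

Under strict complementarity, proximal gradient steps find the zero pattern of a solution in finitely many iterations [1, 2]. Newton steps on the remaining coordinates can then accelerate convergence [3]. Building on Bertsekas' two-metric projection method [4], Wu and Xie [5] introduced the two-metric adaptive projection (TMAP) method, which needs no separate first-order phase. It takes a proximal gradient step on some coordinates and a regularized Newton step on the others, with one common stepsize. The regularization parameter $\mu_k$ is proportional to the $\delta$th power of a residual. For $\delta\in(0,1)$, Theorem 4.4 of [5] gives finite identification and convergence of order $1+\delta$, even when solutions are not isolated.

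The exponent plays two opposing roles in that analysis. A larger $\delta$ improves the rate. But identification is derived from a stepsize bound proportional to $\mu_k$, which must dominate the coordinates that are to be set to zero, and this argument needs $\delta<1$. We ask whether the conflict is real, and how much regularity of the Hessian a given $\delta$ requires.

For related methods, sufficient conditions are known. With a Lipschitz Hessian and an error bound, the exponent $\delta=1$ gives quadratic convergence of the regularized Newton method [6] and of proximal Newton methods [7, 8]. The Levenberg–Marquardt method is quadratic for all exponents in $[1,2]$ [9]. The closest work is that of Lee and Wright [10], who treat proximal Newton methods with a $\theta$-Hölder Hessian in a more general setting, without strict complementarity. Under a Lipschitzian error bound, their Theorem 2.3 gives
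$$\text{order }\ \min\{1+\delta,\ 1+\theta,\ (1+\theta)(1+\theta-\delta)\}\quad\text{for}\quad 0<\delta<\frac{\theta(2+\theta)}{1+\theta}. \tag{2}$$
They also show that approximate Hessians satisfying the Dennis–Moré condition need not give superlinear convergence. All our examples use exact Hessians.

**Contribution** We keep the assumptions of [5, Theorem 4.4], but allow any $\delta>0$ and, on the active manifold, any Hölder exponent $\theta\in(0,1]$ for the Hessian.

1. Finite identification is guaranteed exactly for $\delta\le2$ (Theorems 4.1 and 5.2). For $\delta<2$ it holds with arbitrary bounded positive semidefinite scaling matrices.
2. For $\delta<4\theta/(1+\theta)$, the distance to the solution set converges with the order displayed in the abstract, and this order is attained (Theorems 4.2 and 5.1). The range is strictly larger than that in (2). For a Lipschitz Hessian the order is $2-|1-\delta|$, so quadratic convergence is guaranteed at $\delta=1$ and at no other exponent.
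3. For $\delta\ge4\theta/(1+\theta)$, no order greater than one can be guaranteed (Theorem 5.1). For example, take $\delta=1/2$, a value used in the experiments of [5]. Convergence is superlinear whenever $\theta>1/7$, and it can be sublinear for every $\theta<1/7$.

**Organization** Section 2 collects background and Section 3 recalls the method. Section 4 proves the convergence results, and Section 5 gives the matching examples. Section 6 concludes. The main construction is carried out in Appendix A.

**Notation** The solution set is $X^*$ and the optimal value is $\psi^*$. We put $d(x)\triangleq\operatorname{dist}(x,X^*)$ and $d_k\triangleq d(x_k)$. Superscripts denote coordinates, and $[\cdot]_I$ denotes a subvector. The letter $C$ stands for a positive constant independent of $k$, which may change between occurrences. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$. Throughout,
$$\alpha\triangleq\frac{2}{1+\theta},\qquad \nu\triangleq\frac{2\theta}{1+\theta}=\alpha\theta=2-\alpha,\qquad \lambda\triangleq\min\{\delta,\theta,2\nu-\delta\}.$$
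Thus $\theta\le\nu\le1\le\alpha<2$, and the threshold for $\delta$ is $2\nu$.

## 2 Preliminaries

**Residual** The solutions of (1) are the zeros of $R(x)\triangleq x-\operatorname{prox}_h(x-\nabla f(x))$, where $\operatorname{prox}_h$ is soft-thresholding at level $\gamma$.

**Active manifold** Given $x^*\in X^*$, let $S$ be its support and $Z$ the complement of $S$. The active manifold is $\mathcal M_*\triangleq\{x:[x]_Z=0\}$, which we identify with $\mathbb R^S$. Let $H_*\triangleq[\nabla^2f(x^*)]_{S\times S}$, with range $U$ and kernel $V$. We use the orthogonal coordinates
$$x-x^*=(u,v,w)\in U\times V\times\mathbb R^Z.$$

**Linearization error** Let $D(y,x)\triangleq f(y)-f(x)-\nabla f(x)^T(y-x)$ and $\phi\triangleq D(\cdot,x^*)$. The optimality conditions give
$$\psi(x)-\psi^*=\phi(x)+\sum_i\big(\gamma|x^i|+\nabla_if(x^*)\,x^i\big), \tag{3}$$
with $\phi$ and each summand nonnegative. Hence $\phi$ and $\nabla\phi$ vanish on $X^*$. In particular $\nabla f$ is constant on $X^*$, as is well known. Also, $\psi-\psi^*=\phi$ on $\mathcal M_*$ near $x^*$.

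**Order of convergence** A positive sequence $d_k\to0$ has *exact order* $Q$ if $\log d_{k+1}/\log d_k\to Q$. Neither its Q-order nor its R-order can then exceed $Q$.

## 3 Two-metric adaptive projection method

We recall Algorithm 1 of [5]. Its parameters are $\epsilon,c>0$ and $\sigma,\beta,\tau\in(0,1)$. The only change is that $\delta$ may be any positive number. Let $g_k\triangleq\nabla f(x_k)$ and $\epsilon_k\triangleq\min\{\epsilon,\|R(x_k)\|\}$.

(i) **Partition.** Set
$$I_k^{-+}\triangleq\{i: x_k^i>\epsilon_k\}\cup\{i:0\le x_k^i\le\epsilon_k,\ g_k^i\le-\gamma\},$$
$$I_k^{--}\triangleq\{i: x_k^i<-\epsilon_k\}\cup\{i:-\epsilon_k\le x_k^i\le0,\ g_k^i\ge\gamma\}.$$
Their union is $I_k^-$, and the complement of $I_k^-$ is $I_k^+$.

(ii) **Direction.** Define $q_k\in\mathbb R^{I_k^-}$ by $q_k^i=g_k^i+\gamma$ on $I_k^{-+}$ and $q_k^i=g_k^i-\gamma$ on $I_k^{--}$. Let
$$\mu_k\triangleq c\big(\|[R(x_k)]_{I_k^+}\|^2+\|q_k\|^2\big)^{\delta/2}.$$
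For uniformly bounded matrices $H_k\succeq0$, find $p_k$ with
$$(H_k+\mu_kI)p_k=q_k+r_k,\qquad\|r_k\|\le\tau\min\{\mu_k\|p_k\|,\|q_k\|\}. \tag{4}$$
The choice $H_k=[\nabla^2f(x_k)]_{I_k^-\times I_k^-}$ is called *exact Hessians*.

(iii) **Trial points.** Put
$$x_k^i(t)\triangleq\begin{cases}\max\{x_k^i-tp_k^i,0\},&i\in I_k^{-+},\\ \min\{x_k^i-tp_k^i,0\},&i\in I_k^{--},\\ \operatorname{prox}_{t\gamma|\cdot|}(x_k^i-tg_k^i),&i\in I_k^+,\end{cases}\qquad G_k(t)\triangleq\frac{[x_k-x_k(t)]_{I_k^+}}t.$$
We call $i\in I_k^-$ *truncated* if $x_k^i(t)\ne x_k^i-tp_k^i$.

(iv) **Linesearch.** Set $x_{k+1}=x_k(t_k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\psi(x_k)-\psi(x_k(t))\ge\sigma t\big((1-\tau)\mu_k\|p_k\|^2+\|G_k(t)\|^2\big). \tag{5}$$

We consider runs that never reach $X^*$, so that $\epsilon_k,\mu_k>0$. From (4),
$$q_k^Tp_k\ge p_k^TH_kp_k+(1-\tau)\mu_k\|p_k\|^2,\qquad\|p_k\|\le\frac{\|q_k\|}{(1-\tau)\mu_k}. \tag{6}$$

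## 4 Convergence property

**Assumption 4.1.** The function $f$ is convex and $C^2$, and $\psi$ has bounded sublevel sets. The gradient $\nabla f$ is $L$-Lipschitz on a convex open set containing $\{\psi\le\psi(x_0)\}$ and all trial points.

**Assumption 4.2** (Strict complementarity and error bound at $x^*\in X^*$). We have $|\nabla_if(x^*)|<\gamma$ for $i\in Z$, and $d(x)\le C\|R(x)\|$ for all $x$ near $x^*$.

**Assumption 4.3** (Hölder Hessian at $x^*$). The map $[\nabla^2f]_{S\times S}$ is $\theta$-Hölder continuous on a neighborhood of $x^*$ in $\mathcal M_*$.

With $\theta=1$, these are the assumptions of [5, Theorem 4.4]. Our first lemma is a variant of [5, Lemmas 4.1 and 4.2].

**Lemma 4.1.** *Let Assumption 4.1 hold. Suppose that a trial stepsize $t$ violates (5) and that no coordinate with $|x_k^i|>\epsilon_k$ is truncated. Then*
$$D(x_k(t),x_k)>(1-\sigma)t\big(q_k^Tp_k+\|G_k(t)\|^2\big), \tag{7}$$
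*and $t>2(1-\sigma)L^{-1}\min\{1,(1-\tau)\mu_k\}$. In particular, the linesearch terminates.*

*Proof.* Let $y=x_k(t)$ and $G=G_k(t)$. Then
$$\psi(y)-\psi(x_k)=D(y,x_k)+\sum_i\big(g_k^i(y^i-x_k^i)+\gamma|y^i|-\gamma|x_k^i|\big).$$
For $i\in I_k^-$, the summand equals $q_k^i(y^i-x_k^i)$. This is at most $-tq_k^ip_k^i$, because a truncated coordinate has $q_k^i\le0$ in $I_k^{-+}$ and $q_k^i\ge0$ in $I_k^{--}$. For $i\in I_k^+$, the number $G^i-g_k^i$ is a subgradient of $\gamma|\cdot|$ at $y^i$, so the summand is at most $-t(G^i)^2$.

These bounds, (6) and the failure of (5) give (7). The bound on $t$ follows from (6), (7) and $D(y,x_k)\le\frac L2t^2(\|p_k\|^2+\|G\|^2)$. Finally, the condition on truncation holds once $t\|p_k\|\le\epsilon_k$. $\square$

The next lemma describes the local geometry. The flatness of $X^*$ behind part (ii) is the convex case of the Morse–Bott property. Rebjock and Boumal [11] derive that property, and a related alignment of the gradient, from an error bound. We give a direct proof.

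**Lemma 4.2.** *Let Assumptions 4.1 and 4.2 hold.*

(i) *We have $X^*\subseteq\mathcal M_*$. There is $m>0$ such that, whenever $d_k$ is small enough, $Z\subseteq I_k^+$ and*
$$|x_k^i(t)|\le\max\{|x_k^i|-mt,0\}\qquad(i\in Z,\ t>0).$$

(ii) *For $x$ near $x^*$, we have $d(x)=\|(u,w)\|$ and*
$$\phi(x)\le Cd(x)^2,\qquad\|\nabla\phi(x)\|\le Cd(x),\qquad\|\nabla_v\phi(x)\|\le Cd(x)^2. \tag{8}$$

(iii) *For $x_k$ near $x^*$, we have $I_k^-=S$, $q_k=[\nabla\phi(x_k)]_S$ and $\mu_k\asymp d_k^\delta$.*

*Proof.* (i) The inclusion follows from (3) and strict complementarity. Since $X^*$ is compact and $\nabla f$ is constant on it, there is $m>0$ such that, for small $d_k$,
$$|x_k^i|+|g_k^i|\le\gamma-m\quad(i\in Z),\qquad\epsilon_k=\|R(x_k)\|.$$
For $i\in Z$ this gives $R(x_k)^i=x_k^i$, so $|x_k^i|\le\epsilon_k$ and $i\in I_k^+$. The soft-thresholding formula gives the stated inequality.

(ii) Near $x^*$,
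$$R(x)=([\nabla\phi(x)]_S,\,w). \tag{9}$$
If $y\in X^*$, then $\phi$ vanishes on $[x^*,y]$, so $y-x^*\in V$. Conversely, for $v\in V$, (9) and the error bound give $d(x^*+tv)=o(t)$ as $t\downarrow0$.

Suppose that $x^*$ is not interior to the convex set $X^*$ relative to $x^*+V$. Then some unit vector $v\in V$ satisfies $v^T(y-x^*)\le0$ on $X^*$. This gives $d(x^*+tv)\ge t$, a contradiction. Thus $X^*$ coincides with $x^*+V$ near $x^*$, and $d(x)=\|(u,w)\|$.

The first two bounds in (8) hold because $\phi$ and $\nabla\phi$ vanish on $X^*$. For the third, let $z\in V$ have a small fixed length. By convexity and $\phi\ge0$,
$$\nabla\phi(x)^Tz\le\phi(x+z)\le Cd(x+z)^2=Cd(x)^2.$$

(iii) Near $x^*$ we have $|x_k^i|>\epsilon_k$ for $i\in S$. Together with (i) and (9), this gives the formulas for $I_k^-$ and $q_k$, and $\mu_k=c\|R(x_k)\|^\delta$. Moreover, $\|R(x_k)\|\asymp d_k$ by (8), (9) and the error bound. $\square$

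### 4.1 Manifold identification

We do not try to show that each step is long enough to identify the manifold. Instead, we show that a step that is too short must move the iterate away from $X^*$, which cannot continue forever.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let the iterates have a limit point $x^*\in X^*$ satisfying Assumption 4.2. Suppose that $0<\delta<2$, or that $\delta=2$ and exact Hessians are used. Then $x_k\in\mathcal M_*$ for all large $k$.*

*Proof.* The values $\psi(x_k)$ decrease to $\psi^*$, so $d_k\to0$ by compactness. Put $W_k\triangleq\|[x_k]_Z\|_\infty\le d_k$, and suppose that the conclusion fails. By Lemma 4.2(i), for all large $k$,
$$W_k>0,\qquad mt_k\le W_k-W_{k+1}.$$
Hence $t_k\to0$, and the stepsize $s_k\triangleq t_k/\beta$ was tried and rejected. With this stepsize, the largest $Z$-coordinate moves by at least $\min\{W_k,ms_k\}\ge mt_k$. Therefore
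$$s_k\le CW_k,\qquad\|G_k(s_k)\|\ge\beta m. \tag{10}$$
Below, $k$ is large, $x_k$ is near $x^*$, and $o(1)$ denotes a quantity that tends to zero with $\|x_k-x^*\|$. Write $y=x_k(s_k)$ and $G=G_k(s_k)$.

*Step 1: $d_k\|p_k\|=o(1)$.* For $\delta<2$, (6) and Lemma 4.2 give $\|p_k\|\le Cd_k^{1-\delta}$.

For $\delta=2$, (8) gives $q_k=H_*z+O(d_k^2)$ with $\|z\|\le Cd_k$. Since $H_k=H_*+o(1)$, we have $q_k=H_kz+o(1)d_k$. Then (4) yields
$$(1-\tau)\|p_k\|\le\|z\|+o(1)d_k/\mu_k=o(1)/d_k.$$

In both cases, (10) now gives
$$s_k\|p_k\|=o(1)\,W_k/d_k. \tag{11}$$
Thus no coordinate is truncated at $s_k$ or $t_k$, and both $y$ and $x_{k+1}$ equal $x^*+o(1)$.

*Step 2: $d_k^2=o(1)s_k$.* For $\delta<2$, Lemma 4.1 gives $s_k\ge C^{-1}d_k^\delta$.

For $\delta=2$, the $S\times S$ block of $\nabla^2f$ equals $H_k+o(1)$ on $[x_k,y]$. Taylor's formula, $\nabla^2f\succeq0$ and (6) give
$$D(y,x_k)\le s_k^2\big(p_k^TH_kp_k+o(1)\|p_k\|^2+C\|G\|^2\big)\le s_k^2\Big(C+\frac{o(1)}{\mu_k}\Big)\big(q_k^Tp_k+\|G\|^2\big).$$
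Comparing with (7) and using $s_k=o(1)$, we obtain $\mu_k=o(1)s_k$, as required.

*Step 3: $d_{k+1}\ge2d_k$.* The $U$-component of $y-x^*$ is $u_k+(u_{k+1}-u_k)/\beta$, and $\|[y]_Z\|\le d_k$. Hence $d(y)\le C(d_k+d_{k+1})$. By (7), (10) and all three bounds in (8),
$$(1-\sigma)\beta^2m^2s_k<\phi(y)-\phi(x_k)-\nabla\phi(x_k)^T(y-x_k)\le C(d_k^2+d_{k+1}^2).$$
Step 2 now proves the claim.

*Step 4: contradiction.* By (11) and Step 3, there is $b>0$ such that, for large $k$ with $\|x_k-x^*\|\le b$,
$$d_{k+1}\ge2d_k,\qquad\|[x_{k+1}-x_k]_S\|\le W_k/d_k.$$
Fix $J$ with $2^{1-J}\le b/2$. Since $x^*$ is a limit point and $x_{k+1}=x^*+o(1)$, there is a large $k$ for which $x_k,\dots,x_{k+J}$ lie within $b/2$ of $x^*$.

As long as the iterates stay within $b$ of $x^*$, we have $W_{k+j}/d_{k+j}\le2^{-j}$. After index $k+J$, the $S$-coordinates therefore move by at most $2^{1-J}$ in total, while the $Z$-coordinates do not grow in absolute value. By induction, the iterates stay within $b$ forever. Thus $d_{k+j}\ge2^jd_k$ for all $j$, which contradicts $d_k\to0$. $\square$

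### 4.2 Local convergence rate

**Theorem 4.2.** *Let Assumption 4.1 hold and use exact Hessians. Let the iterates have a limit point $x^*\in X^*$ satisfying Assumptions 4.2 and 4.3. If $0<\delta<4\theta/(1+\theta)$, then $x_k\to x^*$. For all large $k$, we have $x_k\in\mathcal M_*$, $t_k=1$, and*
$$d_{k+1}\le Cd_k^{1+\lambda},\qquad\|x_k-x^*\|\le Cd_k^{\lambda'},\qquad\lambda'\triangleq\min\{1,1+\nu-\delta\}>0.$$
*In particular, the iterates have R-order at least $1+\lambda$. If $\delta\le\nu$, they have Q-order at least $1+\lambda$.*

The proof uses two lemmas. Both assume exact Hessians and Assumptions 4.1–4.3, but neither needs $x^*$ to be a limit point.

Hölder continuity alone bounds the mixed block of the Hessian by $Cd(x)^\theta$. A Landau–Kolmogorov interpolation against (8) improves the exponent to $\nu$. This is the source of the threshold.

**Lemma 4.3.** *For $x\in\mathcal M_*\setminus X^*$ near $x^*$, we have $\|\nabla^2_{uv}\phi(x)\|\le Cd(x)^\nu$.*

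*Proof.* Let $e\in U$ and $z\in V$ be unit vectors, and put $\rho=d(x)^\alpha\le d(x)$. By Assumption 4.3 and (8),
$$|z^T\nabla^2\phi(x)e|\le\frac{|z^T(\nabla\phi(x+\rho e)-\nabla\phi(x))|}\rho+C\rho^\theta\le C\frac{d(x)^2}\rho+C\rho^\theta\le Cd(x)^\nu.\qquad\square$$

**Lemma 4.4.** *Let $0<\delta<2\nu$. If $x_k\in\mathcal M_*$ is close enough to $x^*$, then $t_k=1$, $x_{k+1}\in\mathcal M_*$, $\|x_{k+1}-x_k\|\le Cd_k^{\lambda'}$ and $d_{k+1}\le Cd_k^{1+\lambda}$.*

*Proof.* Drop the index $k$, so that $d=\|u\|$. With respect to $U\times V$, write
$$H=\begin{pmatrix}A&B\\B^T&E\end{pmatrix},\qquad A\succeq C^{-1}I,\quad E\succeq0,\quad\|B\|\le Cd^\nu.$$
The second block row of (4), together with (8), gives
$$\mu\|p_v\|\le Cd^2+Cd^\nu\|p_u\|+\tau\mu(\|p_u\|+\|p_v\|).$$
Since $\nu\le1$ and $\mu\asymp d^\delta$,
$$\|p_v\|\le C(1+d^{\nu-\delta})(d+\|p_u\|). \tag{12}$$

The first block row reads
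$$(A+\mu I)(p_u-u)=(q_u-Au)-\mu u+r_u-Bp_v.$$
Here $\|q_u-Au\|\le Cd^{1+\theta}$, because $\nabla\phi$ vanishes at $x^*+(0,v,0)$. Insert (12) and use $(d^\delta+d^\nu)(1+d^{\nu-\delta})\le2(d^\delta+d^{2\nu-\delta})$. The result is
$$\|p_u-u\|\le Cd^\lambda(d+\|p_u\|).$$
For small $d$, it follows that $\|p_u\|\le2d$. Hence
$$\|p_u-u\|\le Cd^{1+\lambda},\qquad\|p\|\le Cd^{\lambda'},\qquad\mu\|p\|^2\le Cd^{2+\lambda}.$$

We have $\lambda'>0$ because $\delta<2\nu\le1+\nu$. So the unit step truncates no coordinate, and by Lemma 4.2(i) it stays in $\mathcal M_*$ with $G_k(1)=0$. Since $\nabla^2_{uu}\phi\succeq C^{-1}I$ near $x^*$,
$$\psi(x_k)-\psi(x_k(1))=\phi(x_k)-\phi(x_k(1))\ge C^{-1}d^2-Cd^{2+2\lambda}.$$
Thus (5) holds at $t=1$ when $d$ is small. $\square$

*Proof of Theorem 4.2.* Since $\delta<2$, Theorem 4.1 gives iterates in $\mathcal M_*$ arbitrarily close to $x^*$. While Lemma 4.4 applies, $d_k$ is at least halved at each step, so the total subsequent movement is at most $Cd_k^{\lambda'}$. Starting from a close enough iterate, the lemma therefore applies forever and the sequence converges. Its limit must be the limit point $x^*$, and the stated bounds follow. $\square$

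## 5 Worst-case examples

In this section, $\gamma,\epsilon,c,\sigma,\beta,\tau$ are arbitrary and fixed. An *admissible run* is an infinite run with exact Hessians and $r_k=0$, for which Assumption 4.1 holds and every limit point is a solution satisfying Assumption 4.2.

We build the examples locally and extend them by a standard smoothed maximum. Fix two even $C^\infty$ functions:

- a convex function $\Phi$ with $\Phi(s)=|s|$ for $|s|\ge1$, $\Phi''(0)=0$, and $\Phi''\ge1$ on $[1/2,3/4]$;
- a cutoff $\chi:\mathbb R\to[0,1]$ with $\chi(s)=1$ for $|s|\le0.6$ and $\chi(s)=0$ for $|s|\ge0.65$.

For $n\le3$, let $x^\circ$ consist of the first $n$ entries of $(1,1,0)$. Write $z=x-x^\circ=(u,v,w)$, omitting absent coordinates, and let $\mathcal B=\{\|z\|\le1/4\}$. A *model* is a nonnegative convex $C^2$ function $F$ on $\mathcal B$ such that
$$F_{uu}\ge\tfrac12,\qquad F_u=0\ \text{ on }\{u=0\},\qquad F=0\ \text{ on }\{u=w=0\}.$$

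**Lemma 5.1.** *For every model $F$ there is a function $f$ satisfying Assumption 4.1 with the following properties.*

(i) *For $\|z\|\le1/8$, we have $f(x)=F(z)-\gamma(x^\circ)^Tx$, $\psi(x)=F(z)+\gamma|w|$ and $d(x)=\|(u,w)\|$.*

(ii) *We have $\psi(x)\ge F(z)$ for $z\in\mathcal B$, and $\psi(x)\ge1$ otherwise.*

(iii) *Assumption 4.2 holds at every solution with $\|z\|<1/8$.*

(iv) *If $\nabla^2F$ is $\theta$-Hölder, then $\nabla^2f$ is $\theta$-Hölder on $\mathbb R^n$.*

*Proof.* Let $P(z)=M(\|z\|^2-1/32)$. Take $M$ so large that $P\le F-1$ for $\|z\|\le1/8$ and $P\ge F+1$ near $\partial\mathcal B$. Put
$$\tilde F=\tfrac12\big(F+P+\Phi(F-P)\big)\ \text{ on }\mathcal B,\qquad\tilde F=P\ \text{ elsewhere}.$$
The function $\frac12(a+b+\Phi(a-b))$ is smooth, convex and nondecreasing in both arguments. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$. Hence $\tilde F$ is convex and $C^2$, and it is a coercive quadratic outside $\mathcal B$.

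Set $f(x)=\tilde F(z)-\gamma(x^\circ)^Tx$, so that $\psi\ge\tilde F+\gamma|w|$. Since $F\ge u^2/4$, Assumption 4.1 and properties (i), (ii), (iv) follow. At a solution with $\|z\|<1/8$ we have $\nabla F=0$, which gives strict complementarity. Near such a solution, $R=(F_u,F_v,w)$ and $|F_u|\ge|u|/2$, which gives the error bound. $\square$

Suppose that $n\le2$, $\|z_k\|<1/8$ and $\|\nabla F(z_k)\|\le1/2$. Then all coordinates lie in $I_k^{-+}$, and the direction is the regularized Newton step
$$(\nabla^2F(z_k)+\mu_kI)p_k=\nabla F(z_k),\qquad\mu_k=c\|\nabla F(z_k)\|^\delta. \tag{13}$$

### 5.1 Sharpness of the convergence rate

**Theorem 5.1.** *For every $\theta\in(0,1]$ and $\delta>0$, there is an admissible run with $n\le2$, with $\nabla^2f$ globally $\theta$-Hölder and $t_k=1$ for all $k$, such that the following holds.*

(i) *If $\delta<4\theta/(1+\theta)$, then $d_k$ has exact order $1+\lambda$.*

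(ii) *If $\theta<1$ and $\delta=4\theta/(1+\theta)$, then $d_k$ has exact order $1$.*

(iii) *If $\theta<1$ and $\delta>4\theta/(1+\theta)$, then $x_k$ converges and $d_k=(k+k_0)^{-M}$ for some $k_0,M>0$.*

(iv) *If $\theta=1$ and $\delta\ge2$, then $d_{k+1}=d_k/2$ and $\{x_k\}$ has two distinct limit points.*

We prescribe the iterates first and then fit a function to them, as in the worst-case constructions of [12, 13]. The difficulty here is to keep convexity, a segment of minimizers and a given Hölder exponent at the same time. The next lemma does this and is proved in Appendix A.

**Lemma 5.2.** *There is $\eta>0$, depending only on $\theta,\delta,c$, with the following property. Let $d_k$ decrease strictly to zero, and let $v_k$ be real numbers with $v_{k+1}\ne v_k$. Put*
$$\kappa_k=d_{k+1}/d_k,\qquad\ell_k=|v_k-v_{k+1}|,\qquad Y=\{v_k:k\ge0\}.$$
*Let $a:Y\to(0,\infty)$ be summable. Suppose that*

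(a) *$|v_k|\le\eta$ and $d_k\le\eta|y-v_k|$ for all $k$ and all $y\in Y\setminus\{v_k\}$;*

(b) *$\ell_k+d_k^{\delta-2}\ell_k^2\le\eta\,\kappa_k(1-\kappa_k)$ for all $k$;*

(c) *$\displaystyle\sup_k\frac{\kappa_kd_k^{1-\nu}}{\ell_k\,a(v_k)}<\infty$.*

*Then there is a two-variable model with a $\theta$-Hölder Hessian for which the points $z_k=((-1)^kd_k,v_k)$ form an admissible run with unit steps.*

*Proof of Theorem 5.1.* We distinguish five cases. In the first two, start close to $z=0$ with $u\ne0$. As in the proof of Theorem 4.2, Lemma 4.4 shows that the run takes unit steps, stays close to $z=0$ and converges. In the other three, we apply Lemma 5.2 after discarding finitely many initial terms.

*Case 1: $\lambda=\min\{\delta,\theta\}$.* Take $F(u)=u^2/2+|u|^{2+\theta}$. By (13),
$$u_{k+1}=u_k\,\frac{\theta(2+\theta)|u_k|^\theta+\mu_k}{F''(u_k)+\mu_k},$$
so $d_{k+1}\asymp d_k^{1+\lambda}$.

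*Case 2: $\theta=1$ and $1<\delta<2$.* Take $F(u,v)=u^2/(2(1+v))$ and put $s=u/(1+v)$. Then
$$\nabla F=\begin{pmatrix}s\\-s^2/2\end{pmatrix},\qquad\nabla^2F=\frac1{1+v}\begin{pmatrix}1&-s\\-s&s^2\end{pmatrix}.$$
System (13) gives $\mu(sp_u+p_v)=s^2/2$. Substituting into its first row gives
$$u-p_u=-\frac{s^3}{2\mu}+\big(\mu(1+v)+s^2\big)p_u.$$
Since $|p_u|\le2|u|$, $\mu\asymp|u|^\delta$ and $\delta>1$, the first term dominates. Hence $d_{k+1}\asymp d_k^{3-\delta}=d_k^{1+\lambda}$.

*Case 3: $\theta<1$ and $0\le2\nu-\delta<\min\{\delta,\theta\}$.* Here $\lambda=2\nu-\delta<\nu<1$. Starting from $d_2=1/2$, set
$$d_{k+1}=k^{-6}d_k^{1+\lambda},\qquad\ell_k=k^{-4}d_k^{1+\lambda-\nu},\qquad v_k=\sum_{j\ge k}\ell_j,\qquad a(v_k)=k^{-2}.$$
The sequence $d_k$ decays at least factorially, so it has exact order $1+\lambda$. The nearest other point of $Y$ is at distance $\ell_k$ from $v_k$, and $d_k/\ell_k=k^4d_k^{\nu-\lambda}\to0$. This gives (a). Condition (b) follows from
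$$\kappa_k\to0,\qquad\ell_k/\kappa_k=k^2d_k^{1-\nu}\to0,\qquad d_k^{\delta-2}\ell_k^2/\kappa_k=k^{-2}.$$
The ratio in (c) equals $1$. Cases 1–3 prove (i) and (ii).

*Case 4: $\theta<1$ and $\delta>2\nu$.* Choose $\varsigma$ with $\max\{0,1-\delta/2\}<\varsigma<1-\nu$. Choose $M$ so large that
$$M\min\{\varsigma,\ \delta-2+2\varsigma,\ 1-\nu-\varsigma\}\ge2.$$
Set $d_k=k^{-M}$, $\ell_k=d_k^\varsigma$, $v_k=\sum_{j\ge k}\ell_j$ and $a(v_k)=k^{-2}$. Condition (a) holds because $v_k\to0$ and $d_k/\ell_k\to0$. The left side of (b) is at most $2k^{-2}$, while $\kappa_k(1-\kappa_k)\sim M/k$. The ratio in (c) is at most $1$. This proves (iii).

*Case 5: $\theta=1$ and $\delta\ge2$.* Fix $\ell>0$ with $\ell+\ell^2\le\eta/4$. Set $d_k=2^{-k}$ and $v_k=(-1)^k\ell/2$, and let $a=1$ on the two-point set $Y$. Conditions (a) and (b) hold for large $k$, and (c) holds because $\nu=1$. This proves (iv). $\square$

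**Remark 1.** These runs stay in the open positive orthant and consist of full steps (13). They are therefore also runs of the regularized Newton method on $F$, and of the exact unit-step proximal Newton method with regularization $c\|R(x_k)\|^\delta$. Theorem 5.1 thus also bounds the orders and exponent ranges attainable by those methods.

### 5.2 Sharpness of manifold identification

**Theorem 5.2.** *For every $\delta>2$, there is an admissible run with $n=3$ that converges to a solution $x^*$ satisfying Assumption 4.3 with $\theta=1$, and has $x_k\notin\mathcal M_*$ for every $k$.*

*Proof.* Let $x^*=x^\circ=(1,1,0)$ and
$$F_0=\tfrac12u^2(1+v^2)+\tfrac12w^2.$$
On $\mathcal B$, the Hessian of $F_0$ is positive semidefinite, and it is positive definite where $u\ne0$. Put $\vartheta=(1+\sqrt\beta)/\beta-1>1$. Choose $\varsigma\in(0,1)$ and $N>0$ with
$$4-2\varsigma<\delta,\qquad(\vartheta-1)N^2/2>\gamma^2/(1-\beta). \tag{14}$$
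We index the run by $k\ge k_0$, with $k_0$ large, and prescribe the points $z_k$ by
$$u_k=N(-\sqrt\beta)^k,\qquad v_k=|u_k|^\varsigma,\qquad w_k=\gamma\prod_{j\ge k}(1-\beta^j)^{-1}-\gamma.$$
Then $w_k>0$, $w_k\sim\gamma\beta^k/(1-\beta)$, and
$$w_{k+1}=w_k-\beta^k(w_k+\gamma). \tag{15}$$

*Step 1: the required Hessians.* The model will have the same value and gradient as $F_0$ at each $z_k$. For large $k_0$ this gives
$$I_k^-=\{1,2\},\qquad q_k=(u_k(1+v_k^2),\,u_k^2v_k),\qquad\mu_k\asymp|u_k|^\delta.$$
Let $\Delta_k=(u_k-u_{k+1},v_k-v_{k+1})$. Then $\|\Delta_k\|\asymp|u_k|^\varsigma$ and $q_k^T\Delta_k\asymp u_k^2$. Let $n_k$ be a unit vector orthogonal to $\Delta_k$, and set
$$M_k=n_kn_k^T+\beta^k\frac{q_kq_k^T}{q_k^T\Delta_k}.$$
These matrices satisfy
$$M_k\Delta_k=\beta^kq_k,\qquad M_k\to\operatorname{diag}(1,0),\qquad\det M_k=\beta^k\frac{q_k^T\Delta_k}{\|\Delta_k\|^2}\asymp|u_k|^{4-2\varsigma}.$$
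By (14), $T_k\triangleq\operatorname{diag}(M_k-\mu_kI,\,1)$ is positive definite for large $k$. Moreover, $J_k\triangleq T_k-\nabla^2F_0(z_k)\to0$.

*Step 2: the model.* For $a_k\in(0,1]$ and $\rho_k>0$, put
$$\chi_k(z)=\chi\big((\|z-z_k\|/\rho_k)^{a_k}\big),\qquad E_k(z)=\tfrac12\chi_k(z)\,(z-z_k)^TJ_k(z-z_k).$$
We have $\|z-z_k\|^j\|\nabla^j\chi_k(z)\|\le Ca_k$ for $j=1,2$. Hence $\nabla^2E_k=\chi_kJ_k+O(a_k\|J_k\|)$, uniformly in $\rho_k$.

The segment from $\nabla^2F_0(z_k)$ to $T_k$ consists of positive definite matrices. So for small $a_k$ and $\rho_k$, the Hessian of $F_0+E_k$ is positive definite on the ball $\|z-z_k\|\le\rho_k$. Take these balls disjoint, with $\rho_k\le\frac12\min\{|u_k|,w_k\}$.

Since $J_k\to0$, the series $F=F_0+\sum_{k\ge k_0}E_k$ converges in $C^2$. Also, $|E_k|\le\|J_k\|u^2$. For large $k_0$, therefore, $F$ is a model and
$$F\ge u^2/(2\vartheta)\quad\text{on }\mathcal B. \tag{16}$$
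It agrees with $F_0$ on $\{w=0\}$, so Assumption 4.3 holds with $\theta=1$.

Define $f$ by Lemma 5.1. Since $\nabla^2F(z_k)=T_k$, the direction is $p_k=\beta^{-k}\Delta_k$. Together with (15), this gives $x_k(\beta^k)=x_{k+1}$.

*Step 3: the linesearch selects $t_k=\beta^k$.* As $k\to\infty$,
$$\psi(x_k)=\beta^k\Big(\frac{N^2}2+\frac{\gamma^2}{1-\beta}+o(1)\Big).$$
At $t=\beta^k$, the left side of (5) is $\beta^k\big((1-\beta)N^2/2+\gamma^2+o(1)\big)$. We have $\mu_k\|p_k\|^2\asymp|u_k|^{\delta+2\varsigma-4}\to0$ and $G_k(\beta^k)=\gamma+w_k$, so the right side is $\beta^k(\sigma\gamma^2+o(1))$. Hence (5) holds.

Now let $t\ge\beta^{k-1}$. If the trial point lies outside $x^\circ+\mathcal B$, its value is at least $1>\psi(x_k)$. Otherwise it is not truncated, and its $u$-coordinate has absolute value
$$\big(t\beta^{-k}(1+\sqrt\beta)-1\big)|u_k|\ge\vartheta|u_k|.$$
By (16) and (14), its value is then at least $\vartheta N^2\beta^k/2>\psi(x_k)$. So every larger trial stepsize is rejected. The prescribed points form a run, with $z_k\to0$ and $w_k>0$. $\square$

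## 6 Conclusion

Under the assumptions of Wu and Xie, identification and quadratic convergence do not conflict: TMAP has both at $\delta=1$. Identification is guaranteed up to and including $\delta=2$. With a $\theta$-Hölder Hessian on the active manifold, an order greater than one is guaranteed exactly for $\delta<4\theta/(1+\theta)$.

Two finer questions remain open. At $\delta=4\theta/(1+\theta)$ with $\theta<1$, we exclude every order greater than one, but do not decide whether $d_{k+1}/d_k\to0$ must hold. Also, Theorem 5.2 imposes Lipschitz continuity of the Hessian only on the manifold, as [5] does. Imposing it on a full neighborhood might raise the threshold for identification.

## Appendix A Proof of Lemma 5.2

We first build a convex function with large curvature in $v$ on thin strips beside each prescribed iterate. We then change its Hessian at the iterate by a small bump, whose cutoff error is absorbed by that curvature.

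Rescale $a$ so that $\sum_{y\in Y}a(y)=\eta$, and let $\Lambda$ be the resulting supremum in (c). We use a width parameter $\omega\in(0,1]$. Unless stated otherwise, constants depend only on $\theta,\delta,c$ and the fixed auxiliary functions. We choose $\eta$ small first, and then $\omega$ small in terms of $\Lambda$. Put $u_k=(-1)^kd_k$. By (a) and (b),
$$d_k\le\eta\ell_k,\qquad\max\{d_k,\ \ell_k,\ d_k^\delta,\ d_k^{\delta-2}\ell_k^2\}\le\eta\,\kappa_k(1-\kappa_k). \tag{17}$$

**Step 1: a smoothing of $u^2|v|$.** Let $\rho=\rho(u)=\omega|u|^\alpha$ and $s=v/\rho$. Define
$$K(u,v)=u^2\rho\,\Phi(s)\quad(u\ne0),\qquad K(0,v)=0.$$
Put $\Phi_1=(2+\alpha)\Phi-\alpha s\Phi'$ and $\Phi_2=(1+\alpha)\Phi_1-\alpha s\Phi_1'$. Both equal $2|s|$ for $|s|\ge1$. For $u\ne0$,
$$K_u=u\rho\,\Phi_1(s),\qquad K_v=u^2\Phi'(s),$$
$$K_{uu}=\rho\,\Phi_2(s),\qquad K_{uv}=u\big(2\Phi'(s)-\alpha s\Phi''(s)\big),\qquad K_{vv}=\omega^{-1}|u|^\nu\Phi''(s).$$
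These derivatives extend continuously across $u=0$, so $K$ is $C^2$. For $|u|,|v|\le1$ they give
$$|K_{uu}|\le C,\quad|K_{uv}|\le C|u|,\quad|K_v|\le u^2,\quad|K_u-uK_{uu}|\le Cu^2,\quad\big|K-u^2|v|\big|\le C|u|^3. \tag{18}$$

Next we check Hölder continuity, with constants that may depend on $\omega$. On either half-plane $\pm u\ge0$, each of $K_{vv}$, $K_{uv}$ and $K_{uu}-2|v|$ has the form $\rho^j\Psi(v/\rho)$. The respective exponents are $j=\theta,\ 1/\alpha,\ 1$, all in $[\theta,1]$. Each $\Psi$ is Lipschitz and is constant on $(-\infty,-1]$ and on $[1,\infty)$.

Such a function is bounded by $Cr^j$ on $\{\rho\le2r\}$ and is $Cr^{j-1}$-Lipschitz on $\{\rho\ge r\}$. Any two points of the $(\rho,v)$ half-plane at distance $r$ lie together in one of these sets, so the function is $j$-Hölder. Since $\rho(u)$ is locally Lipschitz, $\nabla^2K$ is $\theta$-Hölder on bounded sets.

**Step 2: the background function.** On $\mathcal B$, let
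$$F_0(u,v)=\tfrac12u^2(1+v^2)+\sum_{y\in Y}a(y)K(u,v-y).$$
Since $a$ is summable, $F_0$ has a $\theta$-Hölder Hessian. It vanishes with its gradient on $\{u=0\}$, and $(F_0)_{uu}=1+v^2+O(\eta)$. By (18), for all $(\xi,\zeta)\in\mathbb R^2$,
$$(\xi,\zeta)\nabla^2F_0\,(\xi,\zeta)^T\ge(1-2|v|-C\eta)(\xi^2+u^2\zeta^2)+\zeta^2\sum_{y\in Y}a(y)K_{vv}(u,v-y). \tag{19}$$
As $K_{vv}\ge0$ and $|v|\le1/4$, the function $F_0$ is convex for small $\eta$.

At $z_k$, every term $K_{vv}$ vanishes. For $y=v_k$ this follows from $\Phi''(0)=0$, and for the other $y$ it follows from (a). Write $A=(F_0)_{uu}(z_k)=1+O(\eta)$. At $z_k$ we then have
$$(F_0)_u=Au_k+O(d_k^2),\quad(F_0)_v=O(d_k^2),\quad(F_0)_{uv}=O(d_k),\quad(F_0)_{vv}=d_k^2. \tag{20}$$
In particular, $\mu_k\triangleq c\|\nabla F_0(z_k)\|^\delta\le Cd_k^\delta$.

**Step 3: the required change of the Hessian.** The desired direction is
$$p_k=z_k-z_{k+1}=\big((1+\kappa_k)u_k,\ \Delta_k\big),\qquad\Delta_k=v_k-v_{k+1}\ne0.$$
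There are unique numbers $b_k,e_k$ such that
$$\left(\nabla^2F_0(z_k)+\begin{pmatrix}0&b_k\\b_k&e_k\end{pmatrix}+\mu_kI\right)p_k=\nabla F_0(z_k). \tag{21}$$
By (20) and (17), the first row gives
$$b_k\Delta_k=-A\kappa_ku_k+O(d_k^2+d_k^{1+\delta}+d_k\ell_k)=-\kappa_ku_k(1+O(\eta)).$$
The second row, multiplied by $\Delta_k$, gives
$$e_k\ell_k^2=-b_k\Delta_k(1+\kappa_k)u_k+O(d_k^2\ell_k+d_k^\delta\ell_k^2)=\kappa_k(1+\kappa_k)d_k^2(1+O(\eta)).$$
Consequently $e_k>0$, and
$$\frac{b_k^2}{e_k}\le\frac12+C\eta,\qquad\Gamma_k\triangleq|b_k|+e_k\le C\frac{\kappa_kd_k}{\ell_k}\le C\min\{\eta,\ \Lambda a(v_k)d_k^\nu\}. \tag{22}$$

**Step 4: the bumps.** Fix a smooth function $\Theta$ supported in $[-0.6,0.6]$, with $\Theta(s)=s$ near $0$ and $|\Theta'|\le1$. Then $|\Theta'|\le\chi$. Put $\rho_k=\rho(u_k)$, $\hat u=(u-u_k)/\rho_k$ and $\hat v=(v-v_k)/\rho_k$, and define
$$E_k=\rho_k^2\,\chi(\hat v)\Big(b_k\Theta(\hat u)\hat v+\tfrac12e_k\chi(\hat u)^2\hat v^2\Big),\qquad F=F_0+\sum_kE_k.$$
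At $z_k$, the function $E_k$ has zero value and gradient, and its Hessian is the correction matrix in (21). Everywhere, $\|\nabla^2E_k\|\le C\Gamma_k$ and $\|\nabla^3E_k\|\le C\Gamma_k/\rho_k$.

By (c) and (17), $d_k^{1-\nu}\le\Lambda(1-\kappa_k)$. For $\omega\le1/(40\Lambda)$, therefore,
$$\rho_k=\omega d_k^{2-\nu}\le(d_k-d_{k+1})/40.$$
Since $\rho_k$ decreases, the supports of the $E_k$ are disjoint and miss $\{u=0\}$. On the support of $E_k$,
$$|u|\ge d_k/2,\qquad|v|\le2\eta,\qquad0.9\le\rho(u)/\rho_k\le1.1. \tag{23}$$

By (22), $\Gamma_k\to0$, so the series for $F$ converges in $C^2$. The $\theta$-Hölder seminorm of $\nabla^2E_k$ is at most
$$C\Gamma_k\rho_k^{-\theta}\le C\Lambda\omega^{-\theta},$$
where we used $\alpha\theta=\nu$. The supports are disjoint, so the seminorm of the sum is at most twice this bound. Thus $\nabla^2F$ is $\theta$-Hölder. Also, $F_{uu}\ge1/2$ for small $\eta$, and $F$ and $\nabla F$ vanish on $\{u=0\}$. In particular, $F\ge0$.

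**Step 5: convexity.** Outside the supports of the bumps, $\nabla^2F=\nabla^2F_0$. Consider a point in the support of $E_k$.

If $0.6\le|\hat v|\le0.65$, then (23) gives $|v-v_k|/\rho(u)\in[1/2,3/4]$. By (22),
$$a(v_k)K_{vv}(u,v-v_k)\ge\frac{a(v_k)|u|^\nu}\omega\ge\frac{\Gamma_k}{C\Lambda\omega}.$$
By (19), the quadratic form of $\nabla^2F$ is then at least
$$(1-C\eta)\xi^2+\frac{\Gamma_k}{C\Lambda\omega}\zeta^2-C\Gamma_k(\xi^2+\zeta^2).$$
Since $\Gamma_k\le C\eta$, this is nonnegative for small $\eta$ and $\omega$, uniformly in $k$.

If $|\hat v|<0.6$, then
$$(E_k)_{vv}=e_k\chi(\hat u)^2,\qquad(E_k)_{uv}=b_k\Theta'(\hat u)+2e_k\chi(\hat u)\chi'(\hat u)\hat v.$$
Hence $|(E_k)_{uv}|\le\chi(\hat u)(|b_k|+Ce_k)$. For small $\eta$, (22) gives $(E_k)_{uv}^2\le\frac23(E_k)_{vv}$. By (19) and $(E_k)_{uu}=O(\eta)$, the quadratic form of $\nabla^2F$ is at least
$$\tfrac23\xi^2+2(E_k)_{uv}\xi\zeta+(E_k)_{vv}\zeta^2\ge0.$$
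Thus $F$ is convex, and so it is a model.

**Step 6: the run.** Define $f$ by Lemma 5.1. For small $\eta$, (13) applies at every $z_k$, and (21) shows that the direction is $z_k-z_{k+1}$. It remains to check (5) at $t=1$.

By (18),
$$F(z_k)=d_k^2\big(\Omega(v_k)+O(d_k)\big),\qquad\Omega(v)\triangleq\tfrac12(1+v^2)+\sum_{y\in Y}a(y)|v-y|.$$
The function $\Omega$ is at least $1/2$ and is $1$-Lipschitz on $[-\eta,\eta]$. Using (17),
$$F(z_k)-F(z_{k+1})\ge d_k^2\big(\tfrac12(1-\kappa_k^2)-C\ell_k\big)\ge\big(\tfrac12-C\eta\big)(1-\kappa_k)d_k^2,$$
whereas
$$\mu_k\|p_k\|^2\le Cd_k^\delta\ell_k^2\le C\eta(1-\kappa_k)d_k^2.$$
Since $I_k^+$ is empty, the unit step is accepted for small $\eta$. Every limit point has $u=0$ and $|v|\le\eta<1/8$, so the run is admissible by Lemma 5.1. $\square$
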